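# Sharp Accuracy Limits for Guided Variational Image Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guided Variational Decomposition (GVD), due to Lanza, Morigi, Wen, and Yang, separates cartoon from texture by minimizing a quadratic energy with two predicted weight maps. We determine, up to absolute constants, the smallest worst-case mean square error that any predictor can reach. We assume that the quadratic problem is solved exactly and that the smallest entry of each map is at least $\omega$ times its largest. Consider $N\times N$ images whose texture has $G$-norm at most $\delta N$, with $1/N\le\delta\le1/16$. For cartoons with values in $[0,1]$ and total variation at most $4N$, the optimal error has order $\delta+\delta^{2/3}\omega^{1/3}$. For two-level cartoons with one Lipschitz edge, it has order $\delta+\delta^{2/3}\omega^{11/18}$. When the second term exceeds a large constant multiple of $\delta$, one explicit image gives the lower bound, even if all parameters are chosen with knowledge of the ground truth. Isotropic weights attain both rates.

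## 1. Introduction

Cartoon–texture decomposition asks for the two terms of

$$f=c^*+t^*,$$

where $c^*$ has small total variation (TV) and $t^*$ oscillates. Meyer [13] measured the second property by the $G$-norm, which leads to a nonsmooth optimization problem.

Lanza, Morigi, Wen, and Yang [11] replace the two nonsmooth terms by weighted quadratic ones:

$$\min_{c,\xi}\ \mathcal J(c,\xi):=\frac12\|f-c-\operatorname{div}\xi\|^2+\frac{\lambda_1}{2}\|\nabla c\|_{W_1}^2+\frac{\lambda_2}{2}\|\xi\|_{W_2}^2,\qquad t=\operatorname{div}\xi. \tag{1.1}$$

The diagonal matrices $W_1,W_2$ come from local statistics or from a neural network, and are refined over several solves. The motivation is that suitable weights can imitate the TV and $G$ terms. The convergence and stability theory of [11] confines the weights to an interval $[\omega_{\min},\omega_{\max}]$, and its constants deteriorate as $\omega_{\min}\to0$.

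We ask how much accuracy this confinement costs. The answer limits what can be gained from a larger network, more training data, or more outer iterations. Write $\omega=\omega_{\min}/\omega_{\max}$, and let $\delta\in[1/N,1/16]$ bound the $G$-norm of the texture divided by the image side $N$. On the classes of Section 3, the best unrestricted estimator has worst-case mean square error of order $\delta$.

Our contributions, all for exact solutions of (1.1), are the following.

- For bounded cartoons with TV at most $4N$, the best GVD error has order $\delta+\delta^{2/3}\omega^{1/3}$. Matching the unrestricted rate therefore requires $\omega\lesssim\delta$, and this suffices. The rate is attained at the unique fixed point of an explicit pointwise weight rule.
- For two-level cartoons with one Lipschitz edge, the best error has order $\delta+\delta^{2/3}\omega^{11/18}$, and the threshold becomes $\omega\lesssim\delta^{6/11}$.
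- On the edge class we separate the contributions of the two maps. If their ratios $\omega_1,\omega_2$ satisfy $\omega_2\ge\min\{\omega_1,\delta\}$, the rate is $\delta+\delta^{2/3}\omega_1^{4/9}\omega_2^{1/6}$.
- Consider a predictor that satisfies the contraction criterion of [11] on the class and returns multiples of the identity at the zero input. Its worst-case error is $\gtrsim\delta^{2/3}$, the rate of constant weights, however small $\omega_{\min}$ is.

Section 2 discusses earlier work, and Section 3 defines the recovery problem. Section 4 constructs the weight rules. Section 5 states the main results, and Section 6 gives the extremal images. Section 7 concludes. The longer proofs are in Appendix A.

## 2. Related Work

Variational decomposition grew out of the TV model [17] and Meyer's oscillation norms [13], with negative Sobolev norms as tractable substitutes [15]. Gilles and Meyer [9] analyze the minimizers of a $BV$–$G$ model. Buades, Le, Morel, and Vese [3] start from the linear $H^1$–$H^{-1}$ filter and make it locally adaptive. Model (1.1) instead places the adaptivity inside the energy, as weighted least-squares smoothing does [7].

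For learned quadratic weights, Pourya, Kobler, Unser, and Neumayer [16] and the authors of [11] prove existence of fixed points, conditional convergence, and stability, under a positive lower bound on the weights. These results do not estimate the distance to the ground truth.

The closest lower bounds concern denoising. Linear estimators are suboptimal on TV classes [6, 18]. For an $N\times N$ image with an edge in white noise of fixed variance, linear filtering has error of order $N^{-2/3}$ [2, 12]. Arias-Castro, Salmon, and Willett [2] show that an oracle choosing the bandwidth from the distance to the edge attains $N^{-1}$. These are the analogues of our endpoints $\omega=1$ and $\omega\to0$. Lower bounds for linear methods do not apply to GVD, whose weights depend on the image. We know of no earlier result giving the sharp dependence on the weight range between these endpoints.

Several ingredients are borrowed. The edge class is a version of the horizon model [10]. Proposition 3.1 is a standard optimal-recovery argument [14] combined with Meyer's duality inequality. The clipped cartoon weight of Section 4.1 goes back to Chambolle and Lions [5], and the graded scale of Section 4.2 follows the bandwidth oracle of [2]. The proofs use cutoff estimates of Caccioppoli type [4, 8] and weighted energy estimates in the manner of Agmon [1].

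## 3. The GVD model and the recovery problem

Images have $n=N^2$ pixels $p=(i,k)$, where $i$ is the column and $k$ the row. We use the gradient of [11]: unscaled forward differences, with the last difference in each row and column repeated.

We call a row of the matrix $\nabla$ a *link*. Each pixel owns one horizontal and one vertical link, and is an endpoint of both. Neighboring pixels are joined by one or two links, and each pixel meets at most six.

Set $\operatorname{div}=-\nabla^\top$, let $\|\cdot\|$ be the Euclidean norm, and let

$$\|c\|_{\rm TV}=\sum_p|(\nabla c)_p|,\qquad \|t\|_G=\min\{\max_p|\xi_p|:\ t=\operatorname{div}\xi\}.$$

An image whose rows sum to zero is the divergence of the horizontal field of its partial row sums. The same holds for columns.

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute positive constants, and $\operatorname{clip}(x;x_0,x_1)$ is the projection of $x$ onto $[x_0,x_1]$.

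For $\omega_1,\omega_2\in(0,1]$, let $\Theta(\omega_1,\omega_2)$ consist of all parameters $(\lambda_1,\lambda_2,W_1,W_2)$ such that $\lambda_j>0$ and $W_j$ is positive diagonal, with smallest diagonal entry at least $\omega_j$ times its largest. Up to rescaling $\lambda_j$, the admissible set of [11] is $\Theta(\omega,\omega)$. Weights are *isotropic* if they agree on the two links owned by each pixel.

Let $a$ and $b$ be the diagonals of $\lambda_1W_1$ and $(\lambda_2W_2)^{-1}$. With $r=f-c-t$, the unique minimizer of (1.1) satisfies

$$r=\nabla^\top(a\nabla c),\qquad \xi=-b\nabla r,\qquad f-c=r+\nabla^\top(b\nabla r). \tag{3.1}$$

Throughout the paper,

$$1/N\le\delta\le1/16,\qquad \ell=\delta N,\qquad \|t^*\|_G\le\ell. \tag{3.2}$$

We consider two classes of cartoons.

- $\mathcal C_{\rm BV}$ contains all $c^*$ with $0\le c^*\le1$ and $\|c^*\|_{\rm TV}\le4N$.
- $\mathcal C_{\rm edge}$ contains the images equal to $\beta_0$ for $k\le\gamma(i)$ and to $\beta_1$ for $k>\gamma(i)$. Here $\beta_0,\beta_1\in[0,1]$, and $\gamma$ takes integer values in $[N/4,3N/4]$ with $|\gamma(i+1)-\gamma(i)|\le1$.

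Note that $\mathcal C_{\rm edge}\subset\mathcal C_{\rm BV}$.

A *rule* is any map from $f$ to $\Theta(\omega_1,\omega_2)$. This covers every architecture and every number of outer iterations, since only the parameters of the last solve matter. Using the training loss of [11], normalized per pixel, define

$$\mathcal R(\mathcal C;\omega_1,\omega_2)=\inf_{\text{rules}}\ \sup_{c^*\in\mathcal C,\ \|t^*\|_G\le\ell}\frac{\|c-c^*\|^2+\|t-t^*\|^2}{n}.$$

The next proposition provides the benchmark.

**Proposition 3.1.** *Assume (3.2).*

*(a) Every estimator $c(f)$ has $\|c-c^*\|^2\ge n\delta/20$ for some pair with $c^*\in\mathcal C_{\rm edge}$.*

*(b) If $c'+t'=c^*+t^*$, both cartoons lie in $\mathcal C_{\rm BV}$, and both textures have $G$-norm at most $\ell$, then $\|c'-c^*\|^2\le16n\delta$.*

*Proof.* For (a), let $m=\lfloor N/2\rfloor$ and $q=\lceil\ell\rceil\le N/8$, and put

$$c_1=\tfrac12\mathbf 1_{\{k\le m+q\}},\qquad c_2=\tfrac12\mathbf 1_{\{k\le m\}}+\frac q{2N}.$$

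The columns of $c_1-c_2$ sum to zero, with partial sums bounded by $q/2\le\ell$. Thus $(c_1,0)$ and $(c_2,c_1-c_2)$ are admissible pairs with the same sum. Since $\|c_1-c_2\|^2=Nq(1-q/N)/4\ge7n\delta/32$, the triangle inequality gives (a).

For (b),

$$\|c'-c^*\|^2=\langle c'-c^*,t^*-t'\rangle\le\|c'-c^*\|_{\rm TV}\|t^*-t'\|_G\le16N\ell.\qquad\square$$

Hence the unrestricted rate is $\delta$ on both classes. It is attained by the constrained form of Meyer's model, which minimizes $\|c\|_{\rm TV}$ subject to $0\le c\le1$ and $\|f-c\|_G\le\ell$.

## 4. Two weight rules

### 4.1. A pointwise feedback rule

Given $\omega$, set $d=N\max\{\delta,\delta^{2/3}\omega^{1/3}\}$ and $D=d/\sqrt\omega$. Define

$$\varphi_1(s)=\operatorname{clip}\Big(\frac{\ell}{D^2s};\omega,1\Big),\qquad \varphi_2(s)=\operatorname{clip}\Big(\frac s\ell-1;\omega,1\Big),$$

with $\varphi_1(0)=1$. At a state $(c,\xi)$, use the isotropic parameters

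$$\lambda_1=D^2,\quad\lambda_2=d^{-2},\quad W_1(p)=\varphi_1(|(\nabla c)_p|),\quad W_2(p)=\varphi_2(|\xi_p|). \tag{4.1}$$

**Proposition 4.1.** *For every $f$, exactly one state solves (1.1) with its own weights (4.1). It is the minimizer of*

$$\mathcal F(c,\xi)=\tfrac12\|f-c-\operatorname{div}\xi\|^2+\sum_p\Phi(|(\nabla c)_p|)+\sum_p\Psi(|\xi_p|),$$

*where $\Phi(s)=D^2\int_0^sx\varphi_1(x)\,dx$ and $\Psi(s)=d^{-2}\int_0^sx\varphi_2(x)\,dx$.*

*Proof.* The derivative $\Phi'(s)=\operatorname{clip}(\ell;d^2s,D^2s)$ is continuous and nondecreasing, and vanishes at zero. The same is true of $\Psi'(s)-s/D^2$. Thus $\mathcal F$ is convex and $C^1$, and its last term is strongly convex in $\xi$. Together with the fidelity term, this makes $\mathcal F$ strictly convex and coercive. The equation $\nabla\mathcal F=0$ is (3.1) with the weights (4.1). $\square$

### 4.2. A two-scale rule for an edge

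Let $\mu=\delta^{2/3}\omega_1^{4/9}\omega_2^{1/6}$, so that

$$\mu\,\omega_1^{-2/3}\omega_2^{-1/4}=\delta/\sqrt\mu. \tag{4.2}$$

We describe the rule for $\mu\ge\delta$ and $\delta\le400^{-2}$. Appendix A.4 handles the other cases. Put

$$w=\lceil N\mu\rceil,\qquad d=w\,\omega_1^{-2/3},\qquad D=d\,\omega_2^{-1/4}.$$

By (4.2),

$$\ell\le w\le d\le D,\qquad \ell/\sqrt\mu\le D\le2\ell/\sqrt\mu\le N/200. \tag{4.3}$$

For a curve $\gamma$, define the height and the local scale by

$$y(p)=k-\gamma(i),\qquad \rho(p)=\operatorname{clip}(\varepsilon_1|y(p)|;d,D),$$

where $\varepsilon_1\le1/20$ is an absolute constant fixed in Appendix A.4. Use

$$\lambda_1=d^2,\quad\lambda_2=d^{-2},\quad W_1(p)=\begin{cases}\omega_1,&|y(p)|\le w,\\1,&|y(p)|>w,\end{cases}\quad W_2(p)=\Big(\frac d{\rho(p)}\Big)^4. \tag{4.4}$$

Given only $f$, the rule selects any $c'\in\mathcal C_{\rm edge}$ with $\|f-c'\|_G\le\ell$ and uses its curve.

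Informally, the first map confines the blur of the edge to width $w$, although the nearby filter has length $d$. The second map lets the filter length grow to $D$ away from the edge. Balancing the edge error $w/N$ against the texture leakage $\ell^2/D^2$ gives $\mu$.

## 5. Accuracy Analysis for GVD

### 5.1. Theoretical results

Both theorems assume (3.2) and are proved in Appendix A.

**Theorem 5.1 (Cartoons of bounded variation).** *Let $\omega\in(0,1]$ and $\mu=\delta^{2/3}\omega^{1/3}$. Then*

$$\mathcal R(\mathcal C_{\rm BV};\omega,\omega)\asymp\delta+\mu.$$

*The fixed point of Proposition 4.1 attains this order. If $\mu\ge16\delta$, the single pair of Example 1 satisfies $\|c-c^*\|^2\ge n\mu/512$ for every choice of parameters in $\Theta(\omega,\omega)$.*

**Theorem 5.2 (Cartoons with one edge).** *Let $\omega_1,\omega_2\in(0,1]$ and $\mu=\delta^{2/3}\omega_1^{4/9}\omega_2^{1/6}$.*

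*(a) One has $\mathcal R(\mathcal C_{\rm edge};\omega_1,\omega_2)\lesssim\delta+\mu$, and isotropic weights suffice.*

*(b) Suppose $\omega_2\ge\min\{\omega_1,\delta\}$. Then $\mathcal R(\mathcal C_{\rm edge};\omega_1,\omega_2)\gtrsim\delta+\mu$. If also $\mu\ge C_0\delta$, for an absolute constant $C_0$, the single pair of Example 2 satisfies $\|c-c^*\|^2\gtrsim n\mu$ for every choice of parameters in $\Theta(\omega_1,\omega_2)$.*

*In particular, for every $\omega\in(0,1]$,*

$$\mathcal R(\mathcal C_{\rm edge};\omega,\omega)\asymp\delta+\delta^{2/3}\omega^{11/18}.$$

The lower bounds allow anisotropic weights, so anisotropy improves these worst-case errors by at most a constant factor. This is consistent with the comparison of isotropic and anisotropic weights reported in [11].

For fixed $\omega$, the best GVD error exceeds that of the constrained Meyer model by a factor of order $\delta^{-1/3}$ as $\delta\to0$.

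### 5.2. The cost of the contraction criterion

The neural scheme of [11] starts at $x_0=(f,0)$ and obtains $x_j$ by solving (1.1) with weights $\mathcal W(x_{j-1})\ge\omega_{\min}$. Let $\kappa$ be a Lipschitz constant of $\mathcal W$ from the Euclidean norm to the maximum norm. Let $S=[I\ \ {-\nabla^\top}]$, and let $\alpha$ be the least eigenvalue of the Hessian of (1.1) at $W_1=W_2=\omega_{\min}I$. The convergence criterion of [11] is

$$\mathcal Q:=\frac{(\lambda_1\|\nabla\|^2+\lambda_2)\,\kappa\,\|S\|\,\|f\|}{\alpha^2}<1.$$

**Corollary 5.3.** *Assume (3.2). Suppose that both matrices in $\mathcal W(0)$ are multiples of the identity, and that $\mathcal Q<1$ for all admissible $f=c^*+t^*$ with $c^*\in\mathcal C_{\rm edge}$. Then the worst-case mean square error over these pairs is $\gtrsim\delta^{2/3}$, after any positive number of exact solves and at the fixed point. The constant does not depend on $\omega_{\min}$.*

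*Proof.* Testing the Hessian on $(0,\xi)$ with $\operatorname{div}\xi=0$ gives $\alpha\le\lambda_2\omega_{\min}$. Testing on a constant cartoon gives $\alpha\le1$. Hence $x_0$ lies in the ball of radius $r_0=\|S\|\|f\|/\alpha$. So does every solution of (1.1) with weights at least $\omega_{\min}$.

On this ball, each entry of $\mathcal W(x)$ differs from that of $\mathcal W(0)$ by at most

$$\kappa r_0=\frac{\mathcal Q\,\alpha}{\lambda_1\|\nabla\|^2+\lambda_2}<\omega_{\min}.$$

Both entries are at least $\omega_{\min}$, so their ratio lies in $[1/2,2]$. All parameters used therefore belong to $\Theta(1/4,1/4)$, and Theorem 5.2(b) applies. $\square$

## 6. Extremal Examples

For $2\le L\le N$, define the stripe pattern

$$z_L(i,k)=\cos\big(\pi\lceil N/L\rceil(i-\tfrac12)/N\big).$$

The admissibility of both examples is verified in Appendix A.

### 6.1. Example 1: A row of small patches

In the setting of Theorem 5.1 with $\mu\ge16\delta$, put $\sigma=\lfloor N\mu/8\rfloor$ and $L=40\sigma/\sqrt\omega$. Define

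$$c^*=\tfrac12+\tfrac12z_\sigma\mathbf 1_{\{k\le\sigma\}},\qquad t^*=\sqrt{\sigma/N}\,z_L.$$

The cartoon consists of small, strong patches, and the texture of wide, faint stripes. For all admissible weights, exchanging their roles lowers both quadratic penalties.

### 6.2. Example 2: A straight step

Let $\varepsilon_2\le1/4$ be the absolute constant fixed in Appendix A.3, and let $C_0=2/\varepsilon_2$. In the setting of Theorem 5.2(b) with $\mu\ge C_0\delta$, put $s=\lfloor\varepsilon_2N\mu\rfloor$ and $L=\ell\sqrt{N/s}$. Define

$$c^*=\mathbf 1_{\{k>\lfloor N/2\rfloor\}},\qquad t^*=\sqrt{s/N}\,z_L.$$

Since $W_1$ cannot vanish, a sharp step forces a flux $a\nabla c$ across the edge. The proof shows that absorbing this flux with small error requires filter lengths too short to remove the stripes.

## 7. Conclusion

On the two classes considered, the best worst-case accuracy of GVD is determined by the texture level and the range of the weights. Relative to constant weights, adaptation gains a factor of order $\omega^{1/3}$ for cartoons of bounded variation and $\omega^{11/18}$ for a single edge, until the unrestricted rate $\delta$ is reached.

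The constants are not optimized, and worst-case bounds do not predict average scores on a particular dataset. Early stopping of the inner solver is not covered. We make no claim about the cost of selecting the curve in Section 4.2, or about convergence of the undamped iteration for (4.1). We leave open the rate on $\mathcal C_{\rm BV}$ for unequal ratios, and the lower bound on $\mathcal C_{\rm edge}$ when $\omega_2<\min\{\omega_1,\delta\}$.

## Appendix A. Proofs and technical estimates

### A.1. Elementary estimates

Write $a_\pm$ and $b_\pm$ for the largest and smallest entries of $a$ and $b$. In $\Theta(\omega_1,\omega_2)$ we have $a_-\ge\omega_1a_+$ and $b_-\ge\omega_2b_+$.

For an image $z$, let $\bar z$ be its mean over the two endpoints of each link. Then

$$\nabla(zz')=\bar z\,\nabla z'+\overline{z'}\,\nabla z,\qquad\|\bar z\|^2\le3\|z\|^2.$$

In particular, $\nabla(\chi^2z)=\overline{\chi^2}\,\nabla z+2\bar\chi\,\bar z\,\nabla\chi$. Since $\bar\chi^2\le\overline{\chi^2}$, Young's inequality gives

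$$\langle a\nabla z,\nabla(\chi^2z)\rangle\ge\frac12\sum a\,\overline{\chi^2}\,|\nabla z|^2-6a_+\|\nabla\chi\|_\infty^2\|z\|^2. \tag{A.1}$$

Here the sum and the maximum run over links. The same inequality holds with $b$ in place of $a$.

**Lemma A.1.** *For $2\le L\le N$, each row of $z_L$ has squared norm $N/2$, sum zero, and partial sums bounded by $L/2$. Moreover, $\|\nabla z_L\|_\infty\le2\pi/L$ and $\|\nabla z_L\|\le9\|z_L\|/L$.*

*Proof.* Let $q=\lceil N/L\rceil$, so that $1\le q<N$ and $N/L\le q\le2N/L$. The norm is the usual discrete cosine identity. The $i$th partial sum is

$$\frac{\sin(\pi qi/N)}{2\sin(\pi q/(2N))},$$

and $\sin(\pi q/(2N))\ge q/N$. Horizontal differences are at most $\pi q/N$, and vertical ones vanish. Finally, $2\pi\sqrt2<9$. $\square$

### A.2. Proof of Theorem 5.1

**Lower bound.** If $\mu<16\delta$, use Proposition 3.1(a). Otherwise consider Example 1, and write $c^*=\frac12+u$ and $t^*=v$. We have

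$$\sigma\ge\max\{2,N\mu/16\},\qquad L\le5N\mu/\sqrt\omega=5N\delta/\sqrt\mu\le N.$$

Lemma A.1 gives

$$\|c^*\|_{\rm TV}\le\pi N+N/2\le4N,\qquad\|v\|_G\le20\sigma^{3/2}/\sqrt{N\omega}\le\ell.$$

Thus the pair is admissible.

Put $U=\|u\|=\sqrt{N\sigma/8}$. The same lemma shows that

$$u=\operatorname{div}\zeta\ \text{ with }\ \|\zeta\|\le\sigma U,\qquad\|v\|=2U,\qquad\|\nabla v\|\le0.45\sqrt\omega\,U/\sigma.$$

Evaluate $\mathcal J$ at $(\frac12+v,\theta\zeta)$, where the residual is $(1-\theta)u$, and minimize over $\theta\in\mathbb R$. This yields

$$2\min\mathcal J<\frac{a_-U^2}{4\sigma^2}+\frac{U^2}{1+b_-/\sigma^2}. \tag{A.2}$$

Suppose that the minimizer has $\|c-c^*\|\le U/2$. Since $u$ has zero mean,

$$U^2/2\le\langle c,u\rangle\le\sigma U\|\nabla c\|.$$

Hence $\sum a|\nabla c|^2\ge a_-U^2/(4\sigma^2)$.

By (3.1), the rest of $2\mathcal J$ equals $B=\|r\|^2+\sum b|\nabla r|^2$. Using (3.1) and Cauchy–Schwarz,

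$$3U^2\le\langle f-c,v\rangle=\langle r,v\rangle+\langle b\nabla r,\nabla v\rangle\le2U\sqrt{B\,(1+b_-/\sigma^2)}.$$

These two bounds contradict (A.2). Therefore $\|c-c^*\|^2>N\sigma/32\ge n\mu/512$.

**Upper bound.** Use the notation of Section 4.1. We first show that

$$xy\le8\big(\Phi(x)+\Psi(y)\big)\qquad(x,y\ge0). \tag{A.3}$$

Since $\varphi_1$ is nonincreasing, $\Phi(x)\ge D^2x^2\varphi_1(x)/2$. There are three cases.

- If $y\ge4\ell$, then $\Psi(y)\ge3y^2/(8d^2)$ and $\Phi(x)\ge d^2x^2/2$. Young's inequality gives (A.3).
- If $y<4\ell$ and $D^2x\ge\ell$, then $\Phi(x)\ge\ell x/2\ge xy/8$.
- If $D^2x<\ell$, then $\Phi(x)=D^2x^2/2$ and $\Psi(y)\ge y^2/(2D^2)$. Young's inequality again applies.

Extend $c^*$ periodically by even reflection, and let $u$ be its moving average over squares of side $\lceil d\rceil$. Since $d\ge1$, telescoping sums give

$$0\le u\le1,\quad\|\nabla u\|_\infty\le1/d,\quad\|u\|_{\rm TV}\lesssim N,\quad\|u-c^*\|_1\lesssim dN.$$

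Consequently $\|u-c^*\|^2+d^2\|\nabla u\|^2\lesssim dN$.

Write $t^*=\operatorname{div}\xi^*$ with $|\xi^*_p|\le\ell$. We have $\Phi(x)\le\ell x+d^2x^2/2$, and $\Psi(y)=y^2/(2D^2)$ for $y\le\ell$. The minimizer $(c,\xi)$ of $\mathcal F$ therefore satisfies

$$\mathcal F(c,\xi)\le\mathcal F_0:=\mathcal F(u,\xi^*)\lesssim dN+\ell N+n\ell^2/D^2\lesssim n(\delta+\mu).$$

Now $c-u=(c^*-u)-r+\operatorname{div}(\xi^*-\xi)$. Take the inner product with $c-u$, and apply (A.3) to the four products in the sum below:

$$\begin{aligned}\|c-u\|^2&\le\|c-u\|\big(\|c^*-u\|+\|r\|\big)+\sum_p\big(|(\nabla c)_p|+|(\nabla u)_p|\big)\big(|\xi_p|+|\xi_p^*|\big)\\&\lesssim\|c-u\|\sqrt{\mathcal F_0}+\mathcal F_0.\end{aligned}$$

Thus $\|c-c^*\|^2\lesssim\mathcal F_0$. The same bound holds for $t-t^*=c^*-c-r$. $\square$

### A.3. Proof of Theorem 5.2(b)

If $\mu<C_0\delta$, use Proposition 3.1(a). Otherwise consider Example 2. Until $\varepsilon_2$ is fixed, all implicit constants are independent of it.

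We have $s\ge\varepsilon_2N\mu/2\ge\ell$ and $s\le N/4$. Hence $4\le L^2\le\delta N^2$, and Lemma A.1 gives $\|t^*\|_G\le\ell$.

Also $\omega_2\ge\delta$. Indeed, if $\omega_2\ge\omega_1$, then $\delta\le\mu\le\delta^{2/3}\omega_2^{11/18}$, which gives $\omega_2\ge\delta^{6/11}$. Otherwise the inequality is the hypothesis. Therefore

$$L^2\le\omega_2N^2. \tag{A.4}$$

Fix admissible parameters and put

$$v=t^*,\quad e=c-c^*,\quad g=f-c=v-e,\quad\eta=\sqrt{Ns},\quad d=\max\{a_+^{1/2},(a_+b_-)^{1/4}\}.$$

Suppose, for a contradiction, that $\|e\|\le\eta/20$. Since $\|v\|=\eta/\sqrt2$, we have $\|g\|\le\eta$. Equation (3.1) gives

$$\|r\|^2+b_-\|\nabla r\|^2\le\langle g,r\rangle\le\eta\|r\|. \tag{A.5}$$

Let $m=\lfloor N/2\rfloor$, and let $\Delta(p)$ be the distance from the row of $p$ to $\{m,m+1\}$. If an image $z$ vanishes on these two rows, then

$$\langle r,z\rangle=\langle a\nabla e,\nabla z\rangle. \tag{A.6}$$

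**Step 1: the residual and the flux are small.** Let $h$ be an integer with $1\le h\le\min\{d,N/16\}$, and put $X=a_+\eta/h^2$. Let $Y$ be the norm of $a\nabla c$ on the links with both endpoints in $\{\Delta\ge h\}$. We claim that

$$\|r\|\lesssim X,\qquad Y\lesssim hX. \tag{A.7}$$

Apply (A.1) and (A.6) with $\chi=\min\{1,\Delta/h\}$ and the test image $\chi^2e$. This gives

$$Y^2\lesssim a_+\eta\|r\|+a_+^2\eta^2/h^2=h^2X(\|r\|+X).$$

It remains to bound $r$. If $h^2\le a_+$, then (A.5) gives $\|r\|\le\eta\le X$. Otherwise $h^4\le a_+b_-$, and (A.5) gives $h^2\|\nabla r\|^2\le X\|r\|$.

Put $\phi=\operatorname{clip}(\Delta/h-1;0,1)$. A shift by $4h$ rows maps $\{\Delta<2h\}$ into $\{\phi=1\}$ and stays in the image. Comparing $r$ with its shift, and then using (3.1), we obtain

$$\|r\|^2\lesssim\langle r,\phi r\rangle+h^2\|\nabla r\|^2\lesssim Y\big(\|\nabla r\|+\|r\|/h\big)+h^2\|\nabla r\|^2.$$

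With $\nu=\|r\|/X$, this implies $\nu^2\lesssim\sqrt{1+\nu}\,(\sqrt\nu+\nu)+\nu$. Hence $\nu\lesssim1$, which proves (A.7).

**Step 2: a sharp edge bounds $d$.** We claim that every $h$ as in Step 1 satisfies $h\lesssim s\omega_1^{-2/3}$. We may assume $h\ge s$.

Consider the strip $m-s<k\le m+s$. The means of $c$ on its two halves differ by at least

$$1-\frac{\sqrt{2Ns}\,\|e\|}{Ns}\ge\frac12.$$

The sum of $|\nabla c|$ over the vertical links of the strip is therefore at least $N/2$. There are at most $2Ns$ such links, so the sum of squares is at least $N/(8s)$.

The function $\phi$ vanishes on the strip, and the norm of $c$ on $\{\Delta\le2h\}$ is $\lesssim\sqrt{Nh}$. Test the first equation of (3.1) with $(1-\phi)c$ and use (A.7):

$$\frac{a_-N}{8s}\le\sum a(1-\bar\phi)|\nabla c|^2=\langle r,(1-\phi)c\rangle+\langle a\nabla c,\bar c\,\nabla\phi\rangle\lesssim X\sqrt{Nh}=\frac{a_+N\sqrt s}{h^{3/2}}.$$

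This proves the claim. We now deduce that

$$d\lesssim s\omega_1^{-2/3},\qquad b_-\|r\|^2\lesssim a_+\eta^2. \tag{A.8}$$

If $d\ge1$, take $h=\lfloor\min\{d,N/16\}\rfloor$. By (4.2), $s\omega_1^{-2/3}\le\varepsilon_2N$. For small $\varepsilon_2$, the claim forces $d<N/16$, so $h\ge d/2$. Then (A.8) follows from the claim, (A.7), and $a_+b_-\le d^4$.

If $d<1$, the first bound is trivial. The second follows from $a_+b_-<1$ and

$$\|r\|\lesssim a_+\|\nabla c\|\lesssim a_+(\sqrt N+\eta)\lesssim a_+\eta.$$

**Step 3: the stripes cannot be removed.** Take $\chi=\Delta/N$, and put

$$A=\sum a\,\overline{\chi^2}\,|\nabla e|^2,\qquad B=\|\chi r\|^2+\sum b\,\overline{\chi^2}\,|\nabla r|^2.$$

Since $e+g=v$,

$$\langle r,\chi^2e\rangle+\langle g,\chi^2r\rangle=\langle r,\chi^2v\rangle.$$

Using (A.6), (3.1), and (A.1), we get

$$\tfrac12(A+B)\le\langle r,\chi^2v\rangle+6N^{-2}\big(a_+\eta^2+b_+\|r\|^2\big).$$

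By (A.8) and (A.4), the last term is $\lesssim a_+\eta^2/L^2$. Moreover,

$$|\nabla(\chi^2v)|\le\big(\overline{\chi^2}\big)^{1/2}\big(|\nabla v|+2|\bar v|/N\big), \tag{A.9}$$

and the last factor has norm $\lesssim\eta/L$. Thus (A.6) gives $\langle r,\chi^2v\rangle\lesssim\sqrt{a_+A}\,\eta/L$. Absorbing $A$ yields

$$B\lesssim a_+\eta^2/L^2.$$

The image $v$ depends only on the column, and the mean of $\chi^2$ is at least $2(m-1)^3/(3N^3)\ge1/25$. Hence $\|\chi v\|\ge\|v\|/5\ge2\|e\|$. By (3.1) and (A.9),

$$\frac{\eta^2}{100}\le\frac{\|\chi v\|^2}{2}\le\langle g,\chi^2v\rangle\lesssim\sqrt B\,\eta\Big(1+\frac{\sqrt{b_+}}L\Big)\lesssim\eta^2\Big(\frac{\sqrt{a_+}}L+\frac{\sqrt{a_+b_+}}{L^2}\Big).$$

Both $a_+^{1/2}$ and $(a_+b_+)^{1/4}$ are at most $d\omega_2^{-1/4}$. Together with (A.8) and (4.2), this gives

$$L\lesssim d\omega_2^{-1/4}\lesssim s\omega_1^{-2/3}\omega_2^{-1/4}\le\varepsilon_2\,\ell/\sqrt\mu.$$

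By definition, however, $L\ge\ell/\sqrt{\varepsilon_2\mu}$. This is a contradiction for a small absolute $\varepsilon_2$. Therefore $\|e\|^2>Ns/400\ge\varepsilon_2n\mu/800$. $\square$

### A.4. Proof of Theorem 5.2(a)

We begin with three reductions.

- If $\delta>400^{-2}$, Theorem 5.1 with $\omega=1$ gives error $\lesssim\delta^{2/3}\lesssim\delta$.
- If $\mu<\delta$, increase $\omega_1,\omega_2$ until $\mu=\delta$. This only shrinks the parameter set.
- By Proposition 3.1(b), the pair selected by the rule is within squared distance $32n\delta$ of the true pair. We may therefore treat the selected pair as the truth.

It remains to analyze (4.4) with the true curve, under (4.3). Until $\varepsilon_1$ is fixed, all implicit constants are independent of $\varepsilon_1\le1/20$.

Call a link *soft* if its owner has $|y|\le w$, and *stiff* otherwise. The subscripts "so" and "st" restrict norms to these links. The height $y$ changes by at most one along a link, and every link with both endpoints in $\{|y|>w\}$ is stiff. On a link, $\rho$ denotes the value at its owner. The values at the two endpoints agree within a factor of two.

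We need two lemmas.

**Lemma A.2.** *If $e=g+\operatorname{div}\zeta$, then*

$$\|e\|^2\lesssim\|g\|^2+\|\zeta/\rho\|^2+\|\rho\nabla e\|_{\rm st}^2+w^2\|\nabla e\|_{\rm so}^2.$$

*Proof.* For $R=1,2,4,\dots$, let $P_R=\{R\le\rho<2R\}$. If this set is nonempty, then $w<2R$ and $R\le N/200$. Let $U_R$ be its neighborhood of lattice radius $10R$. Since $\rho$ is $\varepsilon_1$-Lipschitz, $R/2\le\rho\le5R/2$ on $U_R$. The sets $U_R$ thus have bounded overlap.

For $p\in P_R$, consider the paths that take $j_2\in\{4R+1,\dots,6R\}$ vertical steps and then $j_1\in\{1,\dots,2R\}$ horizontal steps toward the center of the image. The vertical steps lead away from the curve if $|y(p)|\le N/8$, in either fixed direction when $y(p)=0$. They lead toward the curve otherwise.

These paths stay in the image. After their first $w+1$ steps they remain in $\{|y|>w\}$. The endpoint $p'$ of such a path therefore satisfies

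$$|e(p)-e(p')|^2\lesssim R\sum_{\text{stiff links of the path}}|\nabla e|^2+w\sum_{\text{soft links of the path}}|\nabla e|^2.$$

Fix $j_1,j_2$. A link, its position in the path, and the two directions determine $p$. Each stiff link is thus used $O(R)$ times, and each soft link $O(w)$ times. Hence

$$\sum_{p\in P_R}|e(p)-e(p')|^2\lesssim R^2\|\nabla e\|_{{\rm st},U_R}^2+w^2\|\nabla e\|_{{\rm so},U_R}^2. \tag{A.10}$$

Give the endpoint indexed by $(j_1,j_2)$ the mass $\tau(j_1)\tau(j_2-4R)$, where

$$\tau(j)=\frac{\min\{j,2R+1-j\}}{R(R+1)}.$$

This defines a probability vector $K_p$ with $|K_p|\lesssim R^{-2}$ and $|\nabla K_p|\lesssim R^{-3}$. Since $\langle K_p,e\rangle=\langle K_p,g\rangle-\langle\nabla K_p,\zeta\rangle$, Cauchy–Schwarz gives

$$\sum_{p\in P_R}\langle K_p,e\rangle^2\lesssim\|g\|_{U_R}^2+R^{-2}\|\zeta\|_{U_R}^2.$$

By Jensen's inequality, (A.10) also holds with $e(p')$ replaced by $\langle K_p,e\rangle$. Add the two estimates and sum over $R$. $\square$

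**Lemma A.3.** *There is an image $u$, equal to $c^*$ on $\{|y|>w\}$, whose gradient vanishes on stiff links and which satisfies*

$$\|u-c^*\|^2\lesssim Nw,\qquad\|\nabla u\|^2\lesssim N/w.$$

*Moreover, for every image $e$,*

$$|\langle a\nabla u,\nabla e\rangle|\lesssim\sqrt{Nw}\,\big(\|e\|+d\|\nabla e\|_{\rm st}\big).$$

*Proof.* Let $Z$ be the set of pixels that meet no stiff link. Then

$$\{|y|<w\}\subset Z\subset\{|y|\le w\}.$$

Let $u$ minimize $\|\nabla u\|$ among images equal to $c^*$ outside $Z$. Truncation shows that $0\le u\le1$, which gives the first bound. Comparison with a ramp that is linear in $y$ on $[-w,w]$ gives the second. Only links meeting $Z$ can have $\nabla u\ne0$, and they are soft.

For $p\notin Z$, put $p^\sharp=p$. For $p\in Z$, let $p^\sharp$ lie in the same column and on the same side of the curve, at absolute height $2w+1-|y(p)|$. Use the positive side if $y(p)=0$. The map $p\mapsto p^\sharp$ is at most two-to-one. Define

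$$\tilde e(p)=\min\{1,|y(p)|/w\}\,e(p^\sharp).$$

Since $e-\tilde e$ is supported in $Z$, minimality of $u$ gives $\langle\nabla u,\nabla e\rangle=\langle\nabla u,\nabla\tilde e\rangle$.

Consider a link $(p,q)$ meeting $Z$. If $y(p)=0$, then $|\nabla\tilde e|\le|e(q^\sharp)|/w$, and similarly if $y(q)=0$. Otherwise the two heights have the same sign, and

$$|\nabla\tilde e|\le|e(p^\sharp)-e(q^\sharp)|+|e(q^\sharp)|/w.$$

In this case $p^\sharp$ and $q^\sharp$ lie outside $Z$, on the same side of the curve, and at bounded distance. Every pixel outside $Z$ lies in $\{|y|>w\}$ or is joined to that set by one stiff link. A bounded detour away from the curve therefore joins $p^\sharp$ to $q^\sharp$ by a stiff path of bounded length. Each link occurs in boundedly many of these paths. Consequently

$$\sum_{\text{links meeting }Z}|\nabla\tilde e|^2\lesssim\|\nabla e\|_{\rm st}^2+w^{-2}\sum_{w<|y|\le2w+1}e^2.$$

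On each column segment $w<\pm y\le w+\lceil2d\rceil$, all links are stiff, and

$$\max e^2\lesssim d^{-1}\sum e^2+d\sum|\nabla e|^2.$$

Summing over columns and using $w\le d$, we obtain

$$\sum_{\text{links meeting }Z}|\nabla\tilde e|^2\lesssim\frac{\|e\|^2+d^2\|\nabla e\|_{\rm st}^2}{wd}.$$

On soft links $a=\omega_1d^2$. Cauchy–Schwarz now proves the last assertion, because

$$\omega_1d^2\sqrt{N/w}\,(wd)^{-1/2}=\sqrt{Nw}.\qquad\square$$

We can now complete the proof. Write $t^*=\operatorname{div}\xi^*$ with $|\xi^*_p|\le\ell$. Take $u$ from Lemma A.3, and put

$$e=c-u=(c^*-u)-r+\operatorname{div}(\xi^*-\xi). \tag{A.11}$$

Let $\psi=\rho^2/d^2$. Then $\psi=1$ at both endpoints of every soft link, and $|\nabla\psi|\lesssim\varepsilon_1\psi/\rho$. Define

$$E=\sum_p\psi r^2+\sum\bar\psi\big(a|\nabla e|^2+\xi^2/b\big),\qquad H^2=Nw+\|\xi^*/\rho\|^2,\qquad M^2=E+H^2.$$

Since $b=\rho^4/d^2$,

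$$\|r\|^2+\|\rho\nabla e\|_{\rm st}^2+\omega_1d^2\|\nabla e\|_{\rm so}^2+\|\xi/\rho\|^2\lesssim E.$$

As $\omega_1d^2\ge w^2$, Lemma A.2 and (A.11) give

$$\|e\|\lesssim M. \tag{A.12}$$

Next, $\omega_1^2d^2\|\nabla u\|^2\lesssim\omega_1^{2/3}Nw$, so $\|\rho\,a\nabla c/d^2\|\lesssim M$. From $\nabla r=-\xi/b$ and the product rule,

$$\|\rho\nabla(\psi r)\|+\|(d^2/\rho)\nabla(\psi^2r)\|\lesssim\|\xi/\rho\|+\|\psi r\|.$$

It follows that $\|\psi r\|^2=\langle a\nabla c,\nabla(\psi^2r)\rangle\lesssim M(M+\|\psi r\|)$. Hence

$$\|\psi r\|+\|\rho\nabla(\psi r)\|\lesssim M. \tag{A.13}$$

Compute $\langle r,\psi e\rangle$ once from $r=\nabla^\top(a\nabla c)$ and once from (A.11). Equating the results gives

$$E=-\langle a\nabla u,\nabla e\rangle+\langle r,c^*-u\rangle-\langle\xi^*,\nabla(\psi r)\rangle+\sum(\bar r\,\xi-a\,\bar e\,\nabla e)\nabla\psi.$$

By Lemma A.3, (A.12), and (A.13), each of the first three terms is $\lesssim HM$. The last sum involves only stiff links, and is

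$$\lesssim\varepsilon_1\big(\|\psi r\|\,\|\xi/\rho\|+\|e\|\,\|\rho\nabla e\|_{\rm st}\big)\lesssim\varepsilon_1M^2.$$

Thus $M^2\le H^2+CHM+C\varepsilon_1M^2$ for an absolute constant $C$. Fix $\varepsilon_1\le1/20$ with $C\varepsilon_1\le1/2$. Then $M\lesssim H$.

Finally, summing column by column,

$$\sum_p\rho^{-2}\le\frac n{D^2}+N\sum_{j\in\mathbb Z}\max\{d,\varepsilon_1|j|\}^{-2}\lesssim\frac n{D^2}+\frac Nd.$$

By (4.3),

$$H^2\lesssim Nw+n\ell^2/D^2+N\ell^2/d\lesssim n\mu.$$

Since $c-c^*=e+(u-c^*)$ and $t-t^*=c^*-c-r$, both squared errors are $\lesssim n\mu$. $\square$
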